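# The Price of Parsimony in Targeted Generalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted generalized least squares (GLS) chooses the parameters of a possibly wrong working covariance model to minimize the variance of one estimator. We determine how many parameters are needed to come within a factor $1+\varepsilon$ of the variance of the best linear unbiased estimator (BLUE). The setting is a balanced two-way panel with staggered adoption, a never-treated entity and unrestricted treatment effects. Errors are uncorrelated across entities and have a common covariance, which may be any mixture of AR(1) covariances with coefficients in $[0,1]$. Consider targets that involve at most $H$ periods of exposure, and a guarantee that must hold at every panel length. As $\varepsilon\to0$, uniformly in $H$, the required number of parameters is
$$(1+o(1))\,\pi^{-2}\log(1/\varepsilon)\,\log(H/\sqrt\varepsilon).$$
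A sum of AR(1) components attains this number. No method whose fitted parameters depend continuously on the true error spectrum does better, even for the average effect on the treated. Autoregressive working models need order at least $H/\varepsilon$. With normal errors and $n+1$ never-treated entities, a feasible version has relative excess conditional variance $O(\log^2 n\,\log(Hn)/n)$ with high probability whenever this rate is small, however long the panel.

## 1 Introduction

Serial correlation determines which difference-in-differences (DiD) estimator is the most precise. The imputation estimator of Borusyak, Jaravel and Spiess (2024) is BLUE under white noise, and the stepwise estimator of Harmon (2024) is BLUE under a random walk. Between these cases the efficient weights must be learned. Unrestricted covariance estimators (Kiefer, 1980; Chen, Sant'Anna and Xie, 2025) learn them well only if the number of entities $I$ is large relative to the number of periods $T$.

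Chaudhuri (2026) proposes Targeted Feasible GLS (TFGLS) for the remaining cases. It keeps a small working model and selects the member that estimates the user's target most precisely. His theory shows that, for fixed $T$, TFGLS does as well as the best member of the working model. It leaves open how far that member is from BLUE. In his simulations with a known covariance and no entity-level heterogeneity, a targeted AR(1) model is usually within a few percent of BLUE, but in one design it is far behind. So a user does not know which working model to choose, how large it must be, or whether it must grow with $T$.

We answer these questions for errors that are arbitrary mixtures of AR(1) components, ranging from white noise to a random walk, with the same covariance for all entities. This infinite-dimensional class includes permanent-transitory models and fractionally integrated noise. Call a target's *horizon* $H$ the longest exposure to treatment on which it puts weight.

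Our contributions are the following. First, a working model made of a random walk and a few AR(1) components is within a factor $1+\varepsilon$ of BLUE with about $\pi^{-2}\log(1/\varepsilon)\log(H/\sqrt\varepsilon)$ parameters. This holds in every balanced design with a never-treated entity. The panel length does not enter the count.

Second, the count is optimal as $\varepsilon\to0$, including the constant $\pi^{-2}$. The lower bound allows any family of linear unbiased estimators, tailored to the design and the target, and requires only a continuous fitting rule. The ordinary average treatment effect on the treated (ATT) is already a worst case. At a fixed horizon, the best possible guarantee with $d$ parameters is therefore a relative excess variance of $\exp\{-(1+o(1))\pi\sqrt{2d}\}$. An autoregression of order $d$ cannot guarantee less than $H/d$.

Third, under normal errors we obtain a feasible estimator with a finite-sample efficiency bound that involves neither $T$ nor the treatment effects.

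Related literature: Classical bounds on the inefficiency of misspecified least squares use eigenvalue ratios (Bloomfield and Watson, 1975), which are unbounded over our class as $T$ grows. Amemiya (1973) obtains efficiency from autoregressions of growing order, and Hansen (2007) develops autoregressive GLS for panels. Kennedy-Shaffer (2024) optimizes DiD weights under a working covariance fixed in advance. None of these determines the smallest adequate working model.

Sums of AR(1) processes have long been used to represent long memory (Granger, 1980; Sørbye, Myrvoll-Nilsen and Rue, 2019). Song (2026) shows that order $\log^2(1/\varepsilon)$ states are needed to approximate power-law memory in sequence models. Root-exponential rates of this kind come from rational approximation (Newman, 1964; Ganelius, 1979; Stahl, 2003), and we borrow its graded interpolation points. Interpolation through Gauss quadrature is due to Gonchar (1978). The closest result to our upper bound is the relative-error bound for Markov functions of Beckermann, Bisch and Luce (2022). It concerns a frequency band bounded away from zero, whereas long panels involve arbitrarily low frequencies.

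Our lower bound uses the continuous-selection framework of DeVore, Howard and Micchelli (1989), the antipodal argument familiar from widths of analytic functions (Fisher and Micchelli, 1980), and the exponential representation in Krein and Nudelman (1977). The additional work here is to determine, from above and from below, how much each time scale matters for the GLS weights. To our knowledge the resulting law is new.

Outline: Section 2 gives an example, the framework and two preliminary results. Section 3 states the main results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 Motivation from a two-entity example

One treated and one control entity are observed for $p$ periods before adoption and $H$ periods after it. The target is the average of the $H$ effects. Every linear unbiased estimator takes the post-adoption mean of the treated-minus-control series and subtracts a baseline. The baseline is a combination of the $p$ earlier values with weights summing to one.

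**Lemma 1.** *Let the error in the treated-minus-control series be white noise with variance $1$ plus an uncorrelated random walk with innovation variance $p^{-1/2}$. Fix $H,d\ge1$, and let $V_{\mathrm{AR}(d)}$ be the infimum of the true variances of the GLS estimators based on stationary AR($d$) working models. Then*
$$\liminf_{p\to\infty}V_{\mathrm{AR}(d)}/V_{\mathrm{blue}}\ \ge\ 1+H/d .$$

**Remark:** An autoregression can base the comparison on the last $d$ periods, which are noisy, or on the whole past, which has drifted. It cannot select an intermediate window. Even a perfectly targeted AR(1) model can thus lose a factor $H+1$.

### 2.2 Framework and preliminaries

**Model:** For $i=1,\dots,I$ and $t=1,\dots,T$,
$$y_{i,t}=\lambda_i+\beta_t+1(t\ge E_i)\tau_{i,t}+u_{i,t}.\tag{1}$$
The adoption dates $E_i\in\{2,\dots,T,\infty\}$ are fixed, and at least one is $\infty$. We call $(I,T,E_1,\dots,E_I)$ the *design*. The $\lambda_i$, $\beta_t$ and $\tau_{i,t}$ are unrestricted constants.

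**Target estimand:** The target is $\tau_w:=\sum_i\sum_{t\ge E_i}w_{i,t}\tau_{i,t}$ for given $w\ne0$. It has horizon at most $H$ if $w_{i,t}=0$ for $t\ge E_i+H$. The ATT weights all treated cells equally.

**Error spectra:** For a frequency $\theta$ write $s:=|\sin(\theta/2)|$. Up to scale, the first difference of an AR(1) process with coefficient $r\in[0,1]$ has spectral density
$$\psi_x(s):=\frac{s^2}{s^2+x^2(1-s^2)},\qquad x:=\frac{1-r}{1+r}\in[0,1].$$
Thus $x=1$ is white noise and $x=0$ is a random walk. Let $\Psi$ be the set of mixtures $\psi=\int\psi_x\,d\nu(x)$, with $\nu$ a nonzero finite measure on $[0,1]$. Let $\Psi_1$ be the subset where $\nu$ is a probability measure. Every $\psi\in\Psi_1$ is nondecreasing on $(0,1]$ and satisfies $s^2\le\psi(s)\le1$.

We give $\Psi_1$ the topology of weak convergence of $\nu$. The expansion of $\psi$ at $s=1$ determines all moments of $x^2$, and hence $\nu$. By compactness, this topology is therefore also that of pointwise convergence on $(0,1]$.

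For a finite sequence $F$ with Fourier transform $\widehat F$, put $Q_\psi(F):=\int|\widehat F|^2\psi$, and let $Q_\psi(\cdot,\cdot)$ be the associated bilinear form. Integrals over frequencies are with respect to $d\theta/2\pi$ on $[-\pi,\pi]$ unless a differential is shown.

**Generic estimator:** Summation by parts shows that the linear unbiased estimators of $\tau_w$ are the statistics $\sum_i\sum_{t\ge2}F_{i,t}\Delta y_{i,t}$ whose weights $\mathbf F=(F_1,\dots,F_I)$ satisfy
$$\sum_iF_{i,t}=0\ \text{ for all }t,\qquad F_{i,t}=\sum_{t'\ge t}w_{i,t'}\ \text{ for }t\ge E_i.\tag{2}$$
Write $Q_\psi(\mathbf F):=\sum_iQ_\psi(F_i)$. GLS with working spectrum $\bar\psi\in\Psi$ uses the weights $\mathbf F(\bar\psi)$ that minimize $Q_{\bar\psi}$ subject to (2).

### 2.3 Background results and assumptions

**Assumptions:**

- (A1) The errors have mean zero and are uncorrelated across entities.
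- (A2) For some $\psi\in\Psi$, $\operatorname{Var}(\sum_tF_t\Delta u_{i,t})=Q_\psi(F)$ for every $i$ and $F$.

**Remark:** (A2) allows sums of any number of AR(1) components with coefficients in $[0,1]$, and fractionally integrated noise of any order in $[0,1]$. It excludes negative autoregressive coefficients, cycles and time-varying innovation variances. Chaudhuri (2026) needs no such restriction for his comparison within a working model. We impose it to compare with BLUE.

We maintain (A1)–(A2) throughout. The BLUE has variance $V_{\mathrm{blue}}(\psi):=Q_\psi(\mathbf F(\psi))$. The *loss* of weights $\mathbf F$ is $Q_\psi(\mathbf F)/V_{\mathrm{blue}}(\psi)-1$. It does not depend on the scale of $\psi$, so we take the true spectrum in $\Psi_1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

A *single-series problem of horizon $H$* is the minimization of $Q_\psi(F)$ over $F\in\mathbb R^{p+H}$, where $p\ge0$, the first $p$ coordinates are free and the last $H$ are fixed.

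**Lemma 2.** *For every design and every target of horizon at most $H$, an orthogonal transformation of the entities that does not depend on $\psi$ splits the minimization of $Q_\psi$ subject to (2) into separate single-series problems of horizon $H$. All never-treated entities receive the same GLS weights.*

**Lemma 3.** *Let $\psi\in\Psi$, and let $F$ solve a single-series problem of horizon $H$. Then, whatever $p$ is,*
$$\int_{s\le a}|\widehat F|^2\psi\ \le\ C\,H\,a\log(e/a)\,Q_\psi(F)\qquad\text{for }0<a\le1.$$

**Remark:** Lemma 3 is the reason $T$ disappears from our bounds. Frequencies well below $1/H$ contribute little to the variance of the efficient estimator. The working model can be progressively less accurate there.

## 3 The price of parsimony: Theory

### 3.1 Definition

Fix a design and a target. A *$d$-parameter method* consists of

- a continuous fitting rule $\rho:\Psi_1\to\mathbb R^d$, and
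- an arbitrary map that assigns to each point of $\mathbb R^d$ weights satisfying (2).

Its worst-case loss is the supremum over $\psi\in\Psi_1$ of the loss of the weights assigned to $\rho(\psi)$. Let $d^*(\varepsilon,H)$ be the least $d$ such that every design and every target of horizon at most $H$ admit a $d$-parameter method with worst-case loss at most $\varepsilon$.

**Remark:** The fitting rule sees the true spectrum, so $d^*$ measures the cost of parsimony without sampling error. The weights need not come from any covariance model. Some regularity is unavoidable, because a discontinuous rule can encode all of $\psi$ in one real number.

The definition covers the population version of TFGLS when the parameter space is compact, the weights are continuous in the parameter, and the variance minimizer is unique for every $\psi\in\Psi_1$. The minimizer is then continuous by the maximum theorem. Uniqueness at the true covariance is also part of assumption (A9) in Chaudhuri (2026).

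### 3.2 The number of parameters

From now on,
$$L:=\log\frac1\varepsilon,\qquad M:=\log\frac H\varepsilon,\qquad N(\varepsilon,H):=\frac{1}{\pi^2}\log\frac1\varepsilon\,\log\frac H{\sqrt\varepsilon}=\frac{L\log H+L^2/2}{\pi^2}.$$

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, under (A1)–(A2), for all $0<\varepsilon\le\varepsilon_0$ and all integers $H\ge1$,*
$$\Bigl(1-\frac C{\sqrt L}\Bigr)N(\varepsilon,H)\ \le\ d^*(\varepsilon,H)\ \le\ \Bigl(1+\frac{C\log L}L\Bigr)N(\varepsilon,H).$$

The next two propositions give the two inequalities in stronger forms. Consider the working model
$$\mathcal M_k:=\Bigl\{c_0+\sum_{j=1}^kc_j\psi_{x_j}:\ c_j\ge0\text{ not all zero},\ x_j\in[0,1]\Bigr\}.$$
It describes a random walk plus $k$ AR(1) components, and has $2k$ parameters apart from scale.

**Proposition 5.** *Let $\varepsilon\le\varepsilon_0$ and $2k\ge(1+C\log L/L)N(\varepsilon,H)$. For each $\psi\in\Psi_1$ there is one $\bar\psi\in\mathcal M_k$ whose GLS estimator has loss at most $\varepsilon$ in every design and for every target of horizon at most $H$. It can be chosen as a function of $2k$ continuous functionals of $\psi$. In particular, targeting over $\mathcal M_k$ with the true variance has loss at most $\varepsilon$.*

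**Proposition 6.** *Let $\varepsilon\le\varepsilon_0$ and $H\ge1$.*

*(i) There is a design in which no entity is treated for more than $H$ periods, and every $d$-parameter method for the ATT with $d\le(1-C/\sqrt L)N(\varepsilon,H)$ has worst-case loss greater than $\varepsilon$.*

*(ii) There is a design with a single adoption date and $H$ treated periods in which the same holds for $d\le(1-C/\sqrt L)L^2/(2\pi^2)$.*

**Remarks:** First, the two terms of $N$ have different sources. Each unit of logarithmic time scale between $1$ and $H$ costs $L/\pi^2$ parameters. Between $H$ and $H/\varepsilon$ the cost falls linearly to zero, which adds $L^2/(2\pi^2)$. For fixed $H$, inverting the formula gives the loss $\exp\{-(1+o(1))\pi\sqrt{2d}\}$. For a fixed small $\varepsilon$, order $\log H$ parameters are necessary and sufficient.

Second, the form of the working model matters greatly. By Lemma 1, an autoregression needs order at least $H/\varepsilon$ for the guarantee that $\mathcal M_k$ gives with $O(\log^2(H/\varepsilon))$ parameters.

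Third, these are worst-case statements. The designs in Proposition 6 have long pre-treatment spans and many never-treated entities, and in part (i) the cohort sizes are unequal. A particular design may need fewer parameters. We have not optimized $C$ or $\varepsilon_0$, so $N$ is not a numerical guarantee at moderate $\varepsilon$.

### 3.3 A feasible estimator

**Assumptions** (continued)**:**

- (A3) The errors are jointly normal, and there are $n+1\ge3$ never-treated entities.

Let $\widehat\Omega$ be the unbiased sample covariance matrix of $(\Delta y_{i,2},\dots,\Delta y_{i,T})'$ among the never-treated. It may be singular, since it is never inverted. Set $\varepsilon=1/n$, let $k$ be the least integer allowed by Proposition 5, and define
$$\mathcal G:=\{(1+\varepsilon)^{-l}:l=0,1,\dots\}\cap[e^{-17M},1].$$
Consider the members of $\mathcal M_k$ with $c_0=e^{-5M}$ and with $x_j^2\in\mathcal G$ and $e^{-3}c_j\in\mathcal G$ for $j\ge1$. Let $\widehat\tau_w$ be the GLS estimator based on the member that minimizes the estimated variance $\sum_iF_i(\bar\psi)'\widehat\Omega F_i(\bar\psi)$, with ties broken by a fixed rule.

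**Proposition 7.** *Let (A1)–(A3) hold, let the target have horizon at most $H$, and suppose that $\Delta_n:=\log^2n\,\log(Hn)/n\le c$. Conditionally on $\widehat\Omega$, $\widehat\tau_w$ is normal with mean $\tau_w$. With probability at least $1-1/n$,*
$$\operatorname{Var}(\widehat\tau_w\mid\widehat\Omega)\le(1+C\Delta_n)\,V_{\mathrm{blue}}(\psi).$$

**Remark:** In the canonical example of Chaudhuri (2026, Lemma 1), unrestricted feasible GLS has loss $(T-1)/(I-1-T)$ for $I>T+1$. Proposition 7 places no restriction on $T$ and includes the error from misspecification. We do not claim that $\Delta_n$ is the best possible statistical rate.

## 4 Conclusion

Over mixtures of AR(1) errors with nonnegative coefficients, the dimension needed for near-efficient GLS at all panel lengths is determined by the tolerance and the horizon of the target. We found its exact leading term among continuously fitted methods. Sums of AR(1) components attain it, while autoregressions are far from it. The corresponding question for errors with cycles or changing variances remains open.

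## Appendix A: Proofs of results in the main text

Wherever $L$ appears, it exceeds a sufficiently large absolute constant. We use $M\ge L$ and $N(\varepsilon,H)\ge LM/(2\pi^2)$.

**Proof of Lemma 1:** Let $b_1,\dots,b_p$ be the baseline weights and $B_k:=b_1+\dots+b_k$. GLS imputes with the pre-period GLS mean plus a linear function of the last $d$ residuals. Rows $d+1,\dots,p-d$ of an AR($d$) precision matrix have equal sums. Hence $b_{d+1}=\dots=b_{p-d}$, and $B_k$ is affine in $k$ for $d\le k\le p-d$.

The mean square of an affine sequence is at least a quarter of the square of its last term. Put $a:=1-B_{p-d}$, the total weight on the last $d$ periods. The variance is at least
$$\frac1H+\sum_kb_k^2+p^{-1/2}\sum_{k<p}B_k^2\ \ge\ \frac1H+\frac{a^2}d+\frac{p-2d}{4\sqrt p}(1-a)^2 .$$
The minimum over $a$ tends to $1/H+1/d$.

The baseline that averages the last $\ell=\lceil p^{1/4}\rceil$ periods has variance at most $1/H+1/\ell+p^{-1/2}(H+\ell)$. This tends to $1/H$. ∎

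**Proof of Lemma 2:** Order the entities so that $\infty=E_1\ge\dots\ge E_I$. On the subspace $\sum_iF_i=0$, the Helmert contrasts
$$G_j:=\sqrt{\tfrac{j-1}j}\Bigl(F_j-\tfrac1{j-1}\sum_{i<j}F_i\Bigr)=\sqrt{\tfrac{j-1}j}\Bigl(F_j+\tfrac1{j-1}\sum_{i\ge j}F_i\Bigr),\qquad j=2,\dots,I,$$
are orthonormal coordinates. So $Q_\psi(\mathbf F)=\sum_jQ_\psi(G_j)$.

The second expression is an invertible triangular map from $(F_j,\dots,F_I)$ to $(G_j,\dots,G_I)$. At each date the treated entities form a final segment of the ordering. Thus (2) fixes $G_{j,t}$ for $t\ge E_j$ and leaves the other coordinates free. The fixed values vanish for $t\ge E_j+H$, because $E_i\le E_j$ for $i\ge j$. After adding or deleting trailing zeros, each $G_j$ solves a single-series problem of horizon $H$.

If $E_j=\infty$, the solution is $G_j=0$. This gives equal weights to the never-treated. ∎

**Proof of Lemma 3:** Take $\psi\in\Psi_1$. Let $A_k(z)=\sum_{j=0}^ka_{k,j}z^j$, with $a_{k,0}=1$, be the one-step prediction error filter of order $k$. Let $D_k$ be its error variance. We use three standard facts (Brockwell and Davis, 1991, Chapter 5):

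- $D_k\downarrow D_\infty=\exp\int\log\psi$.
- $\psi=|\phi|^2$ for a power series $\phi$ with square-summable coefficients and $\phi(0)^2=D_\infty$.
- $A_{k+1}(z)=A_k(z)-\alpha_kz^{k+1}A_k(1/z)$, where $\alpha_k=\sum_ja_{k,j}\gamma_{k+1-j}/D_k$ and the $\gamma_j$ are the autocovariances.

The solution $F$ is $Q_\psi$-orthogonal to the first $p$ coordinates. It is therefore a combination of the next $H$ innovations, which are mutually orthogonal. By Cauchy–Schwarz,
$$|\widehat F|^2\le Q_\psi(F)\sum_{k=p}^{p+H-1}|A_k|^2/D_k.$$
The lemma is trivial for $a>1/\pi$, and $s\le a$ implies $|\theta|\le\pi a$. So it suffices to show, for all integers $k\ge0$ and $\ell\ge1$, that
$$J_k:=D_k^{-1}\int_{|\theta|\le1/\ell}|A_k|^2\psi\ \le\ C\log(2\ell)/\ell.\tag{3}$$

**Step 1: Convergence of $D_\ell$.** Let $\Gamma(\psi)$ be the $\ell\times\ell$ Toeplitz matrix of $\psi$, and put $S:=\Gamma(s^2)$. The eigenvalues of $S$ are the values of $s^2$ at $\theta_j=\pi j/(\ell+1)$, $j=1,\dots,\ell$. For $0<x<1$,
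$$\psi_x=\frac1{1-x^2}\Bigl(1-\frac{x^2}{x^2+(1-x^2)s^2}\Bigr).$$
A principal block of the inverse of a positive operator dominates the inverse of the corresponding block. Hence $\Gamma(\psi_x)\preceq S\{x^2+(1-x^2)S\}^{-1}$. Equality holds for $x=0,1$.

Integrate over $x$ and take determinants. Regarding $\psi$ as a function of $\theta$, monotonicity and $(\theta/\pi)^2\le\psi\le1$ give
$$\log\det\Gamma(\psi)\le\sum_{j=1}^\ell\log\psi(\theta_j)\le\frac{\ell+1}\pi\int_{\theta_1}^\pi\log\psi\,d\theta\le\ell\log D_\infty+2\log(\ell+1)+2 .$$
Since $\det\Gamma(\psi)=D_0\cdots D_{\ell-1}\ge D_\ell^\ell$, we obtain $\log(D_\ell/D_\infty)\le C\log(2\ell)/\ell$.

**Step 2: $k\ge\ell$.** The series $A_k\phi-\phi(0)$ has squared $L^2$ norm $D_k-D_\infty$. Thus $J_k\le2/(\pi\ell)+2(1-D_\infty/D_k)$, and Step 1 gives (3).

**Step 3: $k<\ell$.** A differenced AR(1) process with $r\in[0,1]$ has $\gamma_j\le0$ for $j\ge1$, and so does any mixture. By induction, $\alpha_k\le0$, all $a_{k,j}$ are nonnegative, and $A_k(1)$ is nondecreasing in $k$. Since $\cos1>1/2$, for $|\theta|\le1/\ell$ we have
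$$|A_k(e^{\mathrm i\theta})|\le A_\ell(1)\le2|A_\ell(e^{\mathrm i\theta})|.$$
Also $D_k\ge D_\ell$. Hence $J_k\le4J_\ell$. ∎

The next lemma says how accurate a working spectrum must be. We use the logarithmic time scale $v:=-\log s$ and set
$$\kappa:=e^{-5M},\qquad v_0:=\log(HM),\qquad f(v):=\bigl(L+\log L-(v-v_0)_+\bigr)_+ .$$

**Lemma 8.** *Let $\psi\in\Psi_1$, and let $\bar\psi\in\Psi$ satisfy $\bar\psi\ge\kappa$. Suppose that $g:=|\log\{\bar\psi/(\psi+\kappa)\}|$ satisfies $g^2\le C_0(e^{-f(v)}+\varepsilon)$ for $0\le v\le8M$, with $C_0$ an absolute constant. Then $\mathbf F(\bar\psi)$ has loss at most $C\varepsilon$ under $\psi$, in every design and for every target of horizon at most $H$.*

**Proof:** By Lemma 2, it suffices to treat one single-series problem whose fixed coordinates are not all zero. Write $V(\cdot)$ for its minimum.

**Step 1: Adding $\kappa$ costs little.** For $0<\zeta\le1$, let $F_\zeta$ be the solution for $\psi+\zeta\in\Psi$. The envelope theorem gives $dV(\psi+\zeta)/d\zeta=\int|\widehat F_\zeta|^2$. Split this integral at $s=a:=\zeta^{2/5}$. Using $\psi\ge s^2$ above $a$ and Lemma 3 below it,
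$$\frac{d}{d\zeta}\log V(\psi+\zeta)\le a^{-2}+\frac{CH\sqrt a}{\zeta}\le CH\zeta^{-4/5}.$$
Since $H\kappa^{1/5}=\varepsilon$, integration gives $V(\psi+\kappa)\le e^{C\varepsilon}V(\psi)$.

**Step 2: The average error is small.** Let $\mu$ be a probability measure on $v\ge0$ with $\mu[a,\infty)\le CH(1+a)e^{-a}$ for all $a\ge0$. We claim that
$$\int g^2e^g\,d\mu\le C\varepsilon.\tag{4}$$
On $[0,8M]$, $g$ is bounded and $\mu[a,\infty)\le Ce^{v_0-a}$. The following sets each contribute at most $C\varepsilon/L$ to $\int e^{-f}d\mu$:

- the interval $[0,v_0]$;
- each of the $O(L)$ unit intervals covering $[v_0,v_0+L+\log L]$;
- the rest of $[0,8M]$.

For $v>8M$, both $\bar\psi$ and $\psi+\kappa$ lie in $[\kappa,C]$, by monotonicity and the bound at $v=0$. This range contributes at most $CM^2e^{5M}\cdot HMe^{-8M}\le C\varepsilon$ to (4). The claim follows.

**Step 3: Comparing the weights.** Put $\chi:=\psi+\kappa$. Let $F$ and $\bar F$ be the solutions for $\chi$ and $\bar\psi$, and let $\delta:=\bar F-F$. The first-order conditions $Q_\chi(F,\delta)=Q_{\bar\psi}(\bar F,\delta)=0$ imply
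$$(Q_\chi+Q_{\bar\psi})(\delta)=(Q_\chi-Q_{\bar\psi})(F+\bar F,\delta).$$
Apply Cauchy–Schwarz and the inequality $(\chi-\bar\psi)^2/(\chi+\bar\psi)\le g^2e^g\min(\chi,\bar\psi)$. This gives
$$Q_\chi(\delta)\le2\int g^2e^g\bigl(|\widehat F|^2\chi+|\widehat{\bar F}|^2\bar\psi\bigr).$$
By Lemma 3, (4) applies to the normalized versions of both $|\widehat F|^2\chi$ and $|\widehat{\bar F}|^2\bar\psi$. Therefore $Q_\chi(\delta)\le C\varepsilon\{V(\chi)+V(\bar\psi)\}$.

Since $e^g\le e+g^2e^g$, we also have $V(\bar\psi)\le Q_{\bar\psi}(F)\le CV(\chi)$. With Step 1,
$$Q_\psi(\bar F)\le Q_\chi(\bar F)=V(\chi)+Q_\chi(\delta)\le(1+C\varepsilon)V(\psi).\qquad∎$$

**Proof of Proposition 5:** **Step 1: Interpolation points.** On $[-\log L,\,8M+\log L]$ define the density $\varrho(v):=\pi^{-2}f(v)+C_1\log L$, where $C_1$ is an absolute constant chosen below. Put a point $v_j$ wherever the integral of $\varrho$ from the left endpoint is an integer. The number of points is at most
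$$\pi^{-2}\Bigl\{(L+\log L)(v_0+\log L)+\tfrac12(L+\log L)^2\Bigr\}+CM\log L\ \le\ N(\varepsilon,H)+CM\log L,$$
where we used $L\log M\le M\log L$. Add further distinct points to make $2k$ in all. Define
$$s_j:=e^{-v_j},\qquad B(s):=\prod_{j=1}^{2k}\frac{s-s_j}{s+s_j}.$$

Let $v\in[0,8M]$ and $a\le\log L$. Since $\varrho$ is 1-Lipschitz, at least $2a\varrho(v)-a^2-1$ points lie within distance $a$ of $v$. The derivative of $\log\coth(a/2)$ is $-1/\sinh a$, and $\int_0^\infty a\,da/\sinh a=\pi^2/4$. Therefore
$$-\log|B(e^{-v})|=\sum_j\log\coth\frac{|v-v_j|}2\ \ge\int_{1/L}^{\log L}\frac{2a\varrho(v)-a^2-1}{\sinh a}\,da\ \ge\ \varrho(v)\Bigl(\frac{\pi^2}2-\frac{C\log L}L\Bigr)-C\log L,$$
with $C$ not depending on $C_1$. As $f\le2L$, a large enough $C_1$ gives
$$|B(e^{-v})|\le\tfrac12e^{-f(v)/2}\qquad\text{for }0\le v\le8M.\tag{5}$$

**Step 2: An interpolant with $k$ components.** Let $P(x^2):=\prod_j\{s_j^2+x^2(1-s_j^2)\}$, which is positive for $x\in[0,1]$. Each $\psi_x(s_j)P(x^2)$ is a polynomial in $x^2$ of degree at most $2k-1$. Gauss quadrature in the variable $x^2$ gives a positive measure with at most $k$ atoms in $[0,1]$ that integrates these polynomials as $d\nu/P$ does. Multiplying it by $P$ yields $\tilde\psi=\sum_{l\le k}c_l\psi_{x_l}\in\Psi$ with $\tilde\psi(s_j)=\psi(s_j)$ for all $j$.

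**Step 3: The error of any such interpolant.** For $\operatorname{Re}s>0$, the argument of $\psi_x(s)=(1-x^2+x^2s^{-2})^{-1}$ lies between $0$ and $2\arg s$. This sector has opening less than $\pi$. So $\psi$ and $\tilde\psi$ are analytic and nonzero on the half-plane, with arguments in the same sector, and $|\operatorname{Im}\log(\tilde\psi/\psi)|<\pi$.

It follows that $\tanh\{\tfrac14\log(\tilde\psi/\psi)\}$ is analytic, is bounded by one, and vanishes at every $s_j$. By the Schwarz lemma its modulus is at most $|B|$. With (5),
$$|\log(\tilde\psi/\psi)|\le4\operatorname{artanh}|B|\le\tfrac52e^{-f(v)/2}\qquad\text{for }0\le v\le8M.\tag{6}$$

Adding $\kappa$ to both spectra reduces the left side. By Lemma 8, $\bar\psi:=\kappa+\tilde\psi\in\mathcal M_k$ has loss at most $C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ changes the count in Step 1 by $O(M)$, which the stated condition on $k$ absorbs.

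Finally, (6) holds for every interpolant of this form. So $\bar\psi$ may be selected from the $2k$ values $\psi(s_j)$ alone, and these are continuous in $\psi$. ∎

**Proof of Proposition 6:** We construct two spectra that receive the same fitted parameter. We then show that no estimator has loss at most $\varepsilon$ under both.

**Step 1: Perturbations on separate time scales.** Set $b:=\lceil\sqrt L\rceil$ and $m:=\lceil L\rceil$. For $j=0,1,\dots$ define
$$\mathcal I_j:=[jb+3,(j+1)b],\qquad \pi^2K_j:=L-3b-(jb-\log H)_+ .$$
Keep the $J\le CM/b$ indices with $K_j>0$.

On $\mathcal I_j$, take the span of the first $\lfloor(b-3)K_j\rfloor$ sine functions that vanish at both endpoints, extended by zero. Impose the conditions
$$\int\sigma(v)e^{lv}\,dv=0\qquad\text{for all integers }|l|\le m.\tag{7}$$
The resulting space contains $q_j:=(\lfloor(b-3)K_j\rfloor-2m-1)_+\le L^2$ orthonormal functions $e_{j,l}$. Let $q:=\sum_jq_j$. Comparing a left Riemann sum of a nonincreasing function with its integral,
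$$q-J\ge\pi^{-2}\bigl\{(L-3b)\log H+\tfrac12(L-3b)^2\bigr\}-CJL\ge N(\varepsilon,H)-CM\sqrt L .$$
For part (i), it therefore suffices to rule out every $d\le q-J$.

For $\mathbf t\in[-1,1]^q$, put $\sigma_j:=L^{-4}\sum_lt_{j,l}e_{j,l}$. Then
$$\|\sigma_j\|_1\le L^{-2},\qquad\|\sigma_j\|_\infty\le L^{-2},\qquad\|\sigma_j'\|_2\le\pi K_j\|\sigma_j\|_2.\tag{8}$$
The map $\omega:=(1-z)/(1+z)$ takes the unit disc to the right half-plane. Define
$$U_j(\omega):=\int\frac{\sigma_j(v)\,dv}{1+\omega e^v},\qquad U:=\sum_jU_j .$$
If $\operatorname{Re}a\ge0$, the expansion of $1/(1+a)$ through order $m-1$ in $a$ has remainder at most $|a|^m$. Its expansion in $1/a$ has remainder at most $|a|^{-m}$. By (7),
$$|U_j(\omega)|\le L^{-2}\exp\{-m\operatorname{dist}(-\log|\omega|,\mathcal I_j)\}.$$
Hence, for $\operatorname{Re}\omega\ge0$,
$$|U(\omega)|\le\tfrac14,\qquad\text{and}\qquad|U(\omega)-U_j(\omega)|\le e^{-m}\ \text{ if }-\log|\omega|\in\mathcal I_j.\tag{9}$$

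**Step 2: The spectra.** Let $\vartheta:=\tfrac12+\sum_j\sigma_j$, which lies in $[0,1]$, and define
$$\phi_{\mathbf t}(z):=\exp\Bigl\{-\int_0^{M}\frac{\vartheta(v)\,dv}{1+\omega e^v}\Bigr\}=\phi_{\mathbf 0}(z)\,e^{-U(\omega)}.$$
All the $\mathcal I_j$ lie in $[0,M]$. We claim that $\psi^{\mathbf t}:=|\phi_{\mathbf t}(e^{\mathrm i\theta})|^2$ belongs to $\Psi_1$, and that the Taylor coefficients of $\phi_{\mathbf t}(z)/(1-z)$ are nonnegative and nonincreasing.

First replace $\vartheta$ by the indicator of finitely many intervals. The exponential is then $\prod_l(\omega+a_l)/(\omega+x_l)$, where $0<a_1<x_1<a_2<\dots\le1$. Because the zeros and poles interlace, partial fractions write this product as a convex combination of $1$ and the functions
$$\frac\omega{\omega+x_l}=\frac{(1+r_l)(1-z)}{2(1-r_lz)},\qquad r_l:=\frac{1-x_l}{1+x_l}.$$
This proves the claim about coefficients. On the circle, $|\omega|^2=s^2/(1-s^2)$, and the squared modulus of the product is $\prod_l(|\omega|^2+a_l^2)/(|\omega|^2+x_l^2)$. By the same interlacing, it is a convex combination of $1$ and the $\psi_{x_l}$. A general $\vartheta$ is a weak limit of such indicators, and both properties pass to the limit.

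The map $\mathbf t\mapsto\psi^{\mathbf t}$ is continuous. The singularities of $\log\phi_{\mathbf t}$ lie in $\omega\in[-1,-e^{-M}]$. So $\phi_{\mathbf t}$ and $1/\phi_{\mathbf t}$ are analytic and bounded, uniformly in $\mathbf t$, on a disc of radius greater than one.

**Step 3: The design.** Rescale the ATT so that every treated cell has weight one. For an entity treated in the last $h$ periods, write its weights as $F(z):=\sum_{l\ge0}F_{T-l}z^l$. By (2), $F$ agrees with $(1-z)^{-2}$ through order $h-1$. Hence
$$F\phi_{\mathbf t}=W^{\mathbf t}+z^hR^{\mathbf t},\qquad Q_{\psi^{\mathbf t}}(F)=\|W^{\mathbf t}\|^2+\|R^{\mathbf t}\|^2.\tag{10}$$
Here $W^{\mathbf t}$ is the Taylor polynomial of degree $h-1$ of $\phi_{\mathbf t}/(1-z)^2$, and $\|\cdot\|$ is the Euclidean norm of the coefficients. Only $R^{\mathbf t}$ depends on the free weights. We need three properties of $W^{\mathbf t}$.

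(a) $\tfrac12\le\|W^{\mathbf t}\|^2/\|W^{\mathbf 0}\|^2\le2$. Indeed, $W^{\mathbf t}$ is a truncation of $W^{\mathbf 0}e^{-U}$, $W^{\mathbf 0}$ is a truncation of $W^{\mathbf t}e^U$, and $|U|\le1/4$.

(b) $W^{\mathbf t}(1)^2\ge\tfrac h2\|W^{\mathbf t}\|^2$. By Step 2, the coefficients are partial sums of a nonnegative nonincreasing sequence. So the largest of them is at most $2W^{\mathbf t}(1)/h$.

(c) If $|\omega|\le1/(4h)$, then $|W^{\mathbf t}(z)/W^{\mathbf t}(1)-1|\le\tfrac34$. The coefficients are nonnegative, and $|\log z|\le0.54/h$ gives $|z^l-1|\le\tfrac34$ for $l<h$.

For each index $j$, create a group of $n_j$ entities treated in the last $h_j:=\min(H,\lfloor e^{jb}\rfloor)$ periods. Denote their polynomial by $W_j^{\mathbf t}$. Choose the sizes so that $n_j\|W_j^{\mathbf 0}\|^2\in[A,2A]$ for a common $A>0$. Then take $T$ and the number $n_\infty$ of never-treated entities so large that
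$$V_{\mathrm{blue}}(\psi^{\mathbf t})\le(1+\varepsilon)\sum_jn_j\|W_j^{\mathbf t}\|^2\qquad\text{for all }\mathbf t.\tag{11}$$

To see that this is possible, give each entity of group $j$ the Taylor polynomial of degree $T-2$ of $W_j^{\mathbf t}/\phi_{\mathbf t}$. By Step 2, its variance tends to $\|W_j^{\mathbf t}\|^2$ uniformly in $\mathbf t$. Restore the zero sum in (2) with equal weights on the never-treated. By Cauchy–Schwarz, this multiplies the total variance by at most $1+\sum_jn_j/n_\infty$.

**Step 4: Two spectra with the same fit.** Take a method with $d\le q-J$ parameters. Let $P$ range over the unit sphere of real polynomials of degree at most $d$. At least $J$ of the values $P(1),\dots,P(q)$ are nonzero, so their $J$th largest modulus $\varsigma(P)$ is positive. Define
$$\mathbf t(P):=\Bigl(\frac{P(l)}{\max\{|P(l)|,\varsigma(P)\}}\Bigr)_{l\le q}.$$
This map is continuous and odd, and at least $J$ of its coordinates equal $\pm1$.

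By the Borsuk–Ulam theorem, a continuous map from the $d$-sphere to $\mathbb R^d$ takes the same value at some pair of antipodal points. So there is such a $\mathbf t$ with $\rho(\psi^{\mathbf t})=\rho(\psi^{-\mathbf t})$. The method uses the same weights under both spectra. We write $\pm$ for $\pm\mathbf t$.

Suppose that the loss is at most $\varepsilon$ under both. By (10), (11) and (a),
$$\sum_{i\text{ treated}}\bigl(\|R_i^+\|^2+\|R_i^-\|^2\bigr)\le C\varepsilon AJ.$$
At least $J/L^2$ indices $j$ have a coordinate $t_{j,l}=\pm1$. Averaging over their groups, we find one such $j$ and one entity in group $j$ with
$$\|\sigma_j\|_2\ge L^{-4},\qquad\|R^\pm\|^2\le C\varepsilon L^2\|W_j^\pm\|^2.\tag{12}$$
Fix this $j$ and this entity.

**Step 5: Small loss forces $U_j$ to be small.** Let $\alpha:=\pi/2-1/L$ and $\omega=e^{-v+\mathrm i\alpha}$ with $v\in\mathcal I_j$. Then
$$|\omega|\le\frac1{20h_j},\qquad1-|z|^2=\frac{4\operatorname{Re}\omega}{|1+\omega|^2}\ge\frac{e^{-(j+1)b}}{2L}.$$
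Combine $|R(z)|^2\le\|R\|^2/(1-|z|^2)$ with (b), (c) and (12). This gives
$$\Bigl|\frac{z^{h_j}R^\pm(z)}{W_j^\pm(z)}\Bigr|^2\le\frac{C\varepsilon L^3e^{(j+1)b}}{h_j}\le C\eta^2,\qquad\eta:=L^{3/2}e^{-b}e^{-\pi^2K_j/2}.$$
The polynomial $F$ in (10) is the same for both signs. Dividing the two versions of (10),
$$e^{-2U(\omega)}=\frac{W_j^+(z)}{W_j^-(z)}\{1+O(\eta)\}.$$

By (c), the function
$$\Lambda(\omega):=\log\frac{W_j^+(z)}{W_j^+(1)}-\log\frac{W_j^-(z)}{W_j^-(1)}$$
is analytic on $|\omega|\le1/(4h_j)$, where it satisfies $|\Lambda|\le3$. Taking arguments gives $-2\operatorname{Im}U=\operatorname{Im}\Lambda+O(\eta)$. No multiple of $2\pi$ can occur, since $|2U|+|\Lambda|\le7/2$ and $\eta$ is small.

At our points $\omega$, Cauchy's estimates show that $\Lambda$ differs from its Taylor polynomial of degree $m$ by at most $C5^{-m}$. By (7), that polynomial integrates to zero against $\sigma_j(v)$. With (8) and (9), we conclude that
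$$\Bigl|\int\sigma_j(v)\operatorname{Im}U_j(e^{-v+\mathrm i\alpha})\,dv\Bigr|\le C(\eta+e^{-m}).\tag{13}$$

**Step 6: $U_j$ cannot be that small.** Direct calculation gives $-\operatorname{Im}U_j(e^{-v+\mathrm i\alpha})=(\mathcal K*\sigma_j)(v)$, where $\mathcal K(v):=\sin\alpha/(2\cosh v+2\cos\alpha)$. This kernel has the classical Fourier transform
$$\int\mathcal K(v)e^{\mathrm i\xi v}\,dv=\frac{\pi\sinh(\alpha\xi)}{\sinh(\pi\xi)}\ \ge\ \alpha e^{-(\pi-\alpha)|\xi|}.$$
The inequality follows from the concavity of $1-e^{-a}$.

By (8), the mean of $|\xi|$ under the density proportional to $|\widehat\sigma_j(\xi)|^2$ is at most $\pi K_j$. Plancherel's identity, Jensen's inequality and (12) show that the left side of (13) is at least
$$\alpha\|\sigma_j\|_2^2\,e^{-(\pi-\alpha)\pi K_j}\ \ge\ cL^{-8}e^{-\pi^2K_j/2}.$$
Since $\pi^2K_j\le L\le m$, (13) now gives $cL^{-8}\le C(L^{3/2}e^{-\sqrt L}+e^{-L/2})$. This is false for large $L$, which proves (i).

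For (ii), keep only the indices with $jb\ge\log H$. Then every $h_j$ equals $H$, so there is a single adoption date. Now $J\le C\sqrt L$ and $q-J\ge L^2/(2\pi^2)-CL^{3/2}$. The remaining steps are unchanged. ∎

**Proof of Theorem 4:** Proposition 6(i) gives the lower bound. For the upper bound, use the $2k$ functionals in Proposition 5 as the fitting rule. Rounding up to an even integer is absorbed in $C$. ∎

**Proof of Proposition 7:** By Lemma 2, every candidate estimator depends on the never-treated outcomes only through their mean. Under (A1) and (A3), $\widehat\Omega$ is independent of that mean and of the other entities. This gives conditional normality with mean $\tau_w$ and variance $Q_\psi(\widehat{\mathbf F})$, where $\widehat{\mathbf F}$ denotes the selected weights.

**Step 1: The grid contains a good member.** If $c$ is small, then $\Delta_n\le c$ implies $\varepsilon\le\varepsilon_0$ and $M\le n$. Take $\tilde\psi$ satisfying (6). Its coefficients sum to $\tilde\psi(1)\le e^3$. Round each $x_j^2$ and $e^{-3}c_j$ up to $\mathcal G$.

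For $s\ge e^{-8M}$, this changes each $\psi_{x_j}(s)$ by a factor $1+O(\varepsilon)$. It changes each $c_j$ by at most $\varepsilon c_j+Ce^{-17M}$, and $ke^{-17M}\le C\varepsilon\kappa$. So the rounded version of $\kappa+\tilde\psi$ satisfies the conditions of Lemma 8 and has loss at most $C/n$.

The logarithm of the number of candidates is at most $2k\log(CMn)\le C\log^2n\,\log(Hn)$.

**Step 2: Selection.** Write $Q:=Q_\psi$, $V:=V_{\mathrm{blue}}(\psi)$ and $\widehat Q(\mathbf A,\mathbf B):=\sum_iA_i'\widehat\Omega B_i$. The last is distributed as the average of $n$ independent copies of $\sum_i(A_i'Z)(B_i'Z)$, where $Z$ is a vector of differenced errors. This variable has mean $Q(\mathbf A,\mathbf B)$. By the triangle and Cauchy–Schwarz inequalities, its sub-exponential norm is at most $C\{Q(\mathbf A)Q(\mathbf B)\}^{1/2}$. Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3) gives, for $0<\gamma\le1$,
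$$\Pr\Bigl(|\widehat Q(\mathbf A,\mathbf B)-Q(\mathbf A,\mathbf B)|>\gamma\{Q(\mathbf A)Q(\mathbf B)\}^{1/2}\Bigr)\le2e^{-cn\gamma^2}.$$

For each candidate let $\boldsymbol\delta:=\mathbf F(\bar\psi)-\mathbf F(\psi)$, so that $Q(\mathbf F(\psi),\boldsymbol\delta)=0$. Apply the bound to all pairs $(\boldsymbol\delta,\boldsymbol\delta)$ and $(\mathbf F(\psi),\boldsymbol\delta)$, with $\gamma^2=C\Delta_n\le1/4$. All these bounds hold together with probability at least $1-1/n$.

On that event, compare the selected $\widehat{\boldsymbol\delta}$ with the $\boldsymbol\delta_0$ of the member found in Step 1:
$$\tfrac12Q(\widehat{\boldsymbol\delta})-2\gamma\sqrt{VQ(\widehat{\boldsymbol\delta})}\ \le\ \tfrac32Q(\boldsymbol\delta_0)+2\gamma\sqrt{VQ(\boldsymbol\delta_0)} .$$
Since $Q(\boldsymbol\delta_0)\le CV/n$, it follows that $Q(\widehat{\boldsymbol\delta})\le C\Delta_nV$. Finally, $Q(\widehat{\mathbf F})=V+Q(\widehat{\boldsymbol\delta})$. ∎
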